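# Computing the Greedy *b*-Matching with Near-Linear Work and Sublinear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give parallel algorithms for the Greedy $b$-Matching of an edge-weighted simple graph, which is a half-approximation to a $b$-Matching of maximum weight. The $b$-Suitor algorithm of Khan et al. computes this matching with near-linear work, but it can need linearly many rounds, even on a path. We compute the same matching with near-linear work and with depth sublinear in its size, for all weights and all capacities. Let $m$ be the number of edges, let $\nu$ be the number of edges that Greedy selects, and let $\tilde O$ hide factors polylogarithmic in $m$. A deterministic algorithm has work $\tilde O(m)$ and depth $\tilde O(\sqrt m)$. A randomized algorithm, whose output is always correct, has expected work $\tilde O(m)$ and expected depth $\tilde O(\nu^{5/6})$. For bounded capacities, the latter depth is $\tilde O(n^{5/6})$ on every $n$-vertex simple graph.

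**Key words.** $b$-matching, greedy algorithms, parallel algorithms, work efficiency

**AMS subject classifications.** 68W10, 68W20, 05C85

## 1. Introduction.

We show that the Greedy $b$-Matching can be computed with a polynomial speedup on every input, using only near-linear work. A $b$-Matching is a set of edges that meets each vertex $v$ at most $b(v)$ times. The Greedy algorithm scans the edges from heaviest to lightest and keeps each edge that fits. It obtains at least half of the maximum weight [20].

The main theorem of Khan et al. [16, Theorem 3.4] is that their $b$-Suitor algorithm returns exactly the Greedy solution. With sorted adjacency lists it performs $O(m\log m)$ work, and it runs well in parallel in their experiments. Its concurrency, however, depends on the input. Consider a path $v_1,\dots,v_n$ with decreasing weights, and let all vertices propose at once. Then $v_3$ loses $v_2$ to $v_1$. It proposes to $v_4$ and displaces $v_5$, which displaces $v_7$, and so on for $\Omega(n)$ rounds.

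To our knowledge, no published algorithm for this problem has both near-linear work and polynomially sublinear worst-case depth, even for $b\equiv1$. For $b\equiv 1$, depth $\tilde O(\sqrt m)$ is known with a polynomial number of processors [19, 10]. On dense graphs that bound is linear in $n$.

We prove three results, for simple graphs with arbitrary weights and capacities. Expectations are taken over the algorithm's own random choices.

1. The Greedy $b$-Matching can be computed deterministically with work $\tilde O(m)$ and depth $\tilde O(\sqrt m)$ (Theorem 3.4).
2. It can be computed, always correctly, with expected work $\tilde O(m)$ and expected depth
$$\tilde O\Big(\min\big\{m^{1/2},\ \nu^{3/4}+\nu^{5/4}m^{-1/4}\big\}\Big),$$
where $\nu$ is its number of edges (Theorem 4.7). This is always $\tilde O(\nu^{5/6})$. For $b\equiv 1$ and $m=\Theta(n^2)$ it is $\tilde O(n^{3/4})$, which improves both the work and the depth of [19, 10].
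3. Work can be traded for depth. For any integer $1\le K\le\nu$, expected work $\tilde O(m+\nu K)$ suffices for expected depth $\tilde O(\nu/K^{1/4})$ (Theorem 4.6).

Section 2 fixes notation and reviews earlier work. Section 3 presents the deterministic algorithm, proves it correct, and develops three variants. Section 4 combines these variants into the randomized algorithm. Section 5 concludes.

## 2. Background.

Let $G=(V,E)$ be a simple graph with nonnegative edge weights, $n$ vertices, $m$ edges, and no isolated vertices. The capacities $b(v)$ are nonnegative integers, and $B=\sum_v b(v)$. Ties between weights are broken by a fixed rule. The size $\nu$ of the Greedy solution satisfies $\nu\le\min\{m,B/2\}$, and we assume $\nu\ge1$.

We use the CRCW PRAM with $O(\log m)$-bit words. *Work* is the total number of operations, and *depth* is parallel time. The notation $\tilde O$ hides powers of $\log m$, also when we treat a subgraph.

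We first sort the edges, with $O(m\log m)$ work and $O(\log m)$ depth [7]. This is the only use of the weights. From then on we identify the edges with $1,\dots,m$ in the order that Greedy scans them, so that *earlier* means heavier.

**2.1. Approximation algorithms.** For $b\equiv1$, Preis [22] obtained a half-approximation in linear time by matching locally dominant edges. Manne and Halappanavar [17] introduced the Suitor algorithm, which [16] extends to general $b$. These algorithms are forms of deferred acceptance [18].

Better ratios are available if a different output is acceptable. Duan and Pettie [9] and Huang and Pettie [15] give serial $(1-\epsilon)$-approximations for Matching and $b$-Matching in near-linear time for fixed $\epsilon$. Ghaffari, Grunau, and Mitrović [13] give a massively parallel approximation scheme. These algorithms do not compute the Greedy solution, which is our subject.

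**2.2. Parallel algorithms for the Greedy solution.** For $b\equiv 1$ and a random edge order, polylogarithmically many rounds of locally dominant matching suffice [4, 12]. For general capacities, Bakhshan et al. [3] recently gave a work-efficient algorithm whose bound for an arbitrary order is $m$ rounds.

For an arbitrary order, the case $b\equiv1$ is already complete for the comparator circuit class CC, which is conjectured not to lie in NC [19, 8]. Mayr and Subramanian [19] obtained square-root depth by combinatorial means. Feder, Megiddo, and Plotkin [10] obtained it for stable matching by an interior point method. As noted in [14], this bound gives no gain on complete instances.

We use several earlier ideas.

- Section 3 follows [19] in making local steps while many are available, and following a whole path otherwise. The nonexpansion property behind Lemma 2.2 is also theirs. We add arbitrary capacities and the near-linear bound on total work.
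- Restarting deferred acceptance after a change of capacities is classical [5].
- The sampling in section 4 is a form of Clarkson's reweighting [6], which Assadi [2] applied to approximate matching.
- Lemma 4.3 uses the watched literals of satisfiability solvers [21].
- Section 4.3 processes prefixes of the order, as in [4], and uses a standard fractional doubling procedure (see [11]).

**2.3. Basic properties and data structures.** For an edge set $S$ and capacities $c$, let $\mathrm{gr}(S,c)$ be the output of Greedy. For a $c$-matching $M$, define the *residual* at time $t$ by
$$\rho_t(M,c)(x)=c(x)-|\{e\in M: e\le t,\ x\in e\}|.$$
Under $(M,c)$, an endpoint $x$ *blocks* the edge $e$ if $\rho_{e-1}(M,c)(x)=0$. An edge is *live* if neither endpoint blocks it. Every edge of $M$ is live. We write $\|\cdot\|$ for the $\ell_1$ norm.

**Lemma 2.1.** *A $c$-matching $M\subseteq S$ equals $\mathrm{gr}(S,c)$ if and only if no edge of $S\setminus M$ is live.*

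*Proof.* If $M$ agrees with Greedy before an edge $e\in S$, then Greedy selects $e$ exactly when $e$ is live. Both directions follow by induction on $e$. ∎

**Lemma 2.2.** *Let $M^*=\mathrm{gr}(S,c)$, and let $M\subseteq S$ be a $c'$-matching. Suppose that $z$ edges of $M^*\setminus M$ are live under $(M,c')$. Then for all $t$,*
$$\|\rho_t(M,c')-\rho_t(M^*,c)\|\le\|c-c'\|+2z .$$
*If $M=\mathrm{gr}(S,c')$, then $z=0$.*

*Proof.* The distance is $\|c-c'\|$ at time $0$. It changes only at an edge $e$ that lies in exactly one of the two matchings, and then by at most one at each endpoint.

Suppose that an endpoint $x$ blocks $e$ in the matching that omits it. The residual of $x$ is zero there and positive in the other matching, so the difference at $x$ decreases by one. The total distance therefore does not increase. By Lemma 2.1, this covers all edges of $M\setminus M^*$. It also covers all but $z$ edges of $M^*\setminus M$, and each of those adds at most two. The last assertion is Lemma 2.1. ∎

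*Reduction to bipartite graphs.* Replace each vertex $x$ by copies $x_1,x_2$, both of capacity $b(x)$. Replace each edge $xy$ by the two disjoint edges $x_1y_2$ and $y_1x_2$, placed consecutively in the order. By induction, the two copies of a vertex have equal residuals before each such pair. Hence Greedy selects both copies of an edge if it selects the original, and neither otherwise. The new graph is simple, and $m$ and $\nu$ have doubled. We therefore assume that $G$ is bipartite, with sides $V_1$ and $V_2$.

*Ordered sets.* We store a subset of a sorted list in a fixed balanced binary tree with a counter at each node. A batch of $k$ insertions and deletions, over any number of such trees, takes $\tilde O(k)$ work. We can find the $i$th member, or count the members in a range, with $O(\log m)$ work. Hence we can list $k$ consecutive members with $\tilde O(k+1)$ work. All these operations have depth $\tilde O(1)$.

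*Dynamic forests.* A *contraction* of a forest $F_0$ is a sequence of forests $F_0,\dots,F_h$, the last of which has no edges. Each $F_{i+1}$ arises from $F_i$ by removing an independent set of nodes of degree at most two. A removed node of degree two is replaced by an edge between its neighbors, and this edge records the node.

We use the following result of Anderson and Blelloch [1]. For a bounded-degree forest on $N$ nodes, a contraction with $h=O(\log N)$ can be built with $\tilde O(N)$ work, and maintained under a batch of $k$ edge insertions or deletions with $O(k\log(1+N/k))$ work. Both operations are deterministic and have polylogarithmic depth.

A contraction lets us list the path between two distinct connected nodes $x,y$ of $F_i$. If either node is absent from $F_{i+1}$, replace it by one of its neighbors in $F_i$. Recursively list the path in $F_{i+1}$ between the resulting nodes, and reinsert the nodes of degree two removed at this level. Adding or deleting at most one node at each end then gives the path from $x$ to $y$. The length grows by at most two per level of recursion. So a path of length $\ell$ in $F_0$ is listed with $\tilde O(\ell+1)$ work and $\tilde O(1)$ depth.

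## 3. A deterministic $b$-Matching algorithm.

Our first algorithm, Chain-Suitor, makes proposals in parallel for as long as many are available. When few remain, it resolves an entire cascade of annulments in one step.

**3.1. The Chain-Suitor algorithm.** The input is an edge set $S$ with capacities $c$. Vertices of $V_1$ propose, and vertices of $V_2$ receive proposals. Each edge is *open*, *held*, or *closed*. We write $O$ for the open edges and $M$ for the held edges, and we maintain three invariants.

- (I1) $M$ is a $c$-matching.
- (I2) At each $u\in V_1$, all held edges precede all open edges.
- (I3) An edge outside $M$ is closed if and only if its endpoint in $V_2$ blocks it.

The *demand* of $u\in V_1$ is
$$p(u)=\min\{c(u)-\deg_M(u),\ \deg_O(u)\},$$
and $p=\sum_u p(u)$ is the total demand.

Some vertices carry a *pointer*. If $u\in V_1$ has an open edge, then $\pi(u)$ is its earliest open edge. If $v\in V_2$ has $\deg_M(v)=c(v)>0$, then $\pi(v)$ is its latest held edge. Thus $\pi(u)$ is the next proposal that $u$ would make, and $\pi(v)$ is the next proposal that $v$ would annul. The *chain* from a vertex is the walk that repeatedly crosses the pointer of its current vertex, until it reaches a vertex with no pointer.

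**Algorithm 1.** Chain-Suitor. **Input:** Edges $S$, capacities $c$, and a threshold $k>0$. **Output:** $\mathrm{gr}(S,c)$.

```
procedure Chain-Suitor(S, c, k)
    M = ∅
    close the edges at vertices v ∈ V2 with c(v) = 0; all others are open
    while p > k do                                        ▷ wide step
        Propose(the p(u) earliest open edges of every u ∈ V1)
    while p > 0 do                                        ▷ chain step
        choose u0 ∈ V1 with p(u0) > 0
        Propose(the open edges on the chain from u0)
    return M

procedure Propose(P)
    move the edges of P from O to M
    for all v ∈ V2 incident on P in parallel do
        close all held edges of v other than the c(v) earliest
        close all open edges that v now blocks
```

**3.2. Proof of correctness.** We first show that chains are simple paths.

**Lemma 3.1.** *If (I1)–(I3) hold, then the edge numbers increase strictly along every chain. Hence no chain repeats a vertex, and the pointers form a forest.*

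*Proof.* Let $u\in V_1$ and $v\in V_2$ both have pointers. If $\pi(u)=uv$, then this edge is open, so $v$ does not block it. Since $v$ holds $c(v)$ edges, its latest held edge comes after $uv$. If instead $\pi(v)=uv$, then this edge is held, and it precedes $\pi(u)$ by (I2).

A repeated vertex would repeat its pointer, which is impossible. A directed graph with no directed cycle and all out-degrees at most one is a forest. ∎

**Lemma 3.2.** *Both kinds of step preserve (I1)–(I3). A chain step decreases $p$ by at least one.*

*Proof.* At each $u\in V_1$, the proposed edges are the earliest open edges, so (I2) is preserved. A vertex of $V_2$ that had $c(v)$ held edges before a given edge still has that many after it receives proposals and keeps the earliest $c(v)$. Thus closed edges remain blocked. The edges that Propose closes are exactly the other blocked edges outside $M$. This proves (I3). Capacities in $V_2$ are respected by construction, and a wide step respects those in $V_1$ by the definition of demand.

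Now write the chain as $u_0,e_1,v_1,f_1,u_1,e_2,\dots$, with each $e_i$ open and each $f_i$ held. By Lemma 3.1, each $v_i$ receives exactly one proposal. If $v_i$ has a pointer, then $e_i<f_i$, so $f_i$ is the only held edge that $v_i$ closes. If $v_i$ has no pointer, it has spare capacity, because its open edge shows that $c(v_i)>0$. It then closes no held edge.

Consequently $u_0$ gains one held edge, and its demand decreases. Every interior $u_i$ exchanges $f_i$ for $e_{i+1}$. If the chain ends in $V_1$, its last vertex loses a held edge, but it has no open edge and so its demand remains zero. All other held degrees in $V_1$ are unchanged, and no open degree increases. This proves (I1) and the decrease in $p$. ∎

**Lemma 3.3.** *If (I1)–(I3) hold and $p=0$, then $M=\mathrm{gr}(S,c)$.*

*Proof.* Closed edges are blocked by (I3). If $u\in V_1$ has an open edge, then $p(u)=0$ forces $\deg_M(u)=c(u)$, so $u$ blocks that edge by (I2). Now apply Lemma 2.1. ∎

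**3.3. The parallel implementation.** We keep ordered sets for the held edges and the open edges at each vertex, and for the vertices of positive demand. Suppose that a step makes $z\ge1$ changes of edge status. Given $P$, the procedure Propose takes $\tilde O(z)$ work, since every edge that it lists changes status. Only endpoints of these edges can change their pointers or demands. So the pointers, the demands, and $p$ are updated within the same bound. In a wide step, $P$ itself is listed with $\tilde O(|P|)$ work.

It remains to list chains. For each vertex $x$, build a balanced binary tree $T_x$ with one leaf for each incident edge. Build one more such tree $T_*$, with one leaf for each vertex. If $\pi(x)=xy$, join the root of $T_x$ to the leaf for $xy$ in $T_y$. If $x$ has no pointer, join the root of $T_x$ to the leaf for $x$ in $T_*$.

By Lemma 3.1, the result is a tree of maximum degree three with $O(|S|)$ nodes. We maintain a contraction of it. After each step we delete the outdated joining edges and then insert the new ones, with $\tilde O(z)$ work.

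The path from the root of $T_{u_0}$ to the root of $T_*$ displays the chain from $u_0$, with $O(\log m)$ nodes per chain vertex. At least half of the chain's edges are proposed, so listing it also takes $\tilde O(z)$ work.

Every step therefore has depth $\tilde O(1)$. An edge changes status at most twice, from open to held and from either of these to closed. Hence *any* sequence of steps, from any state that satisfies (I1)–(I3), has total work $\tilde O(|S|)$. This includes building the data structures.

**Theorem 3.4.** *The Greedy $b$-Matching can be computed deterministically with work $\tilde O(m)$ and depth $\tilde O(\sqrt m)$.*

*Proof.* Run Algorithm 1 on $(E,b)$ with $k=\sqrt m$. The invariants hold initially, so Lemmas 3.2 and 3.3 give correctness. A wide step uses up more than $k$ open edges, so there are at most $m/k$ wide steps. By Lemma 3.2 there are at most $k$ chain steps. ∎

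**3.4. Variants of the algorithm.** We can stop the algorithm early, restart it after a change of capacities, or use it to repair an approximate solution. In the first two variants, capacities are read only at the endpoints of $S$.

**Lemma 3.5** (early stopping). *Given $S$, $c$, and $k>0$, we can compute $D\subseteq S$, capacities $c'\le c$, and $M=\mathrm{gr}(S\setminus D,c')$ such that*
$$|D|+\|c-c'\|\le k.$$
*This takes work $\tilde O(|S|+1)$ and depth $\tilde O(1+|S|/k)$.*

*Proof.* Perform only the wide steps, so that $p\le k$. Consider each $u\in V_1$ that has an open edge. If $c(u)-\deg_M(u)\le\deg_O(u)$, set $c'(u)=\deg_M(u)$. Otherwise put the open edges of $u$ into $D$. Leave all other capacities unchanged.

Each such $u$ contributes exactly $p(u)$ to $|D|+\|c-c'\|$. Under $(M,c')$, closed edges are blocked in $V_2$, and open edges outside $D$ are blocked in $V_1$. Lemma 2.1 applies. ∎

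**Lemma 3.6** (changing capacities). *Given $\mathrm{gr}(S,c)$ and capacities $c'$, we can compute $\mathrm{gr}(S,c')$ with work $\tilde O(|S|+1)$ and depth $\tilde O(1+\|c-c'\|)$.*

*Proof.* First suppose that $c'\ge c$ on $V_1$ and $c'\le c$ on $V_2$. Hold the edges of $\mathrm{gr}(S,c)$, close the edges blocked in $V_2$, and declare the rest open. By Lemma 2.1, each open edge is blocked in $V_1$. So the invariants hold for $c$, and every $u\in V_1$ with an open edge holds exactly $c(u)$ edges.

Now let each $v\in V_2$ close all but its $c'(v)$ earliest held edges, along with the open edges that it then blocks. The invariants hold for $c'$. At most $\sum_{v\in V_2}(c(v)-c'(v))$ held edges were closed, so $p\le\|c-c'\|$. Finish with chain steps.

For general $c'$, pass through the vector $c''$ that equals $\max(c,c')$ on $V_1$ and $\min(c,c')$ on $V_2$. The change from $c$ to $c''$ has the form just treated. So does the change from $c''$ to $c'$, with the sides exchanged. Finally, $\|c-c''\|+\|c''-c'\|=\|c-c'\|$. ∎

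The third variant needs only a matching whose *residuals* stay close to those of Greedy. The two matchings need not share any edge.

**Lemma 3.7** (repair). *Let $M^*=\mathrm{gr}(S,c)$. From any $c$-matching $N\subseteq S$ we can compute $M^*$ with work $\tilde O(|S|+1)$ and depth $\tilde O(1+k)$, where*
$$k=\max_t\|\rho_t(N,c)-\rho_t(M^*,c)\|.$$
*The value of $k$ need not be known.*

*Proof.* Number the edges of $S$ as $1,\dots,s$. Put $g_t=\rho_t(N,c)$ and $r_t=\rho_t(M^*,c)$. Any entry of $g_t$ is available from one counting query.

Halve the interval $(0,s]$ recursively. For each interval $(i,j]$ that arises, we compute
$$N_{i,j}=\mathrm{gr}((i,j],\,g_i),$$
starting with single edges. Since $g_0=c$, we have $N_{0,s}=M^*$.

Let $(i,h]$ and $(h,j]$ be the halves of $(i,j]$, and put $q=g_i-\deg_{N_{i,h}}$. Then
$$N_{i,j}=N_{i,h}\cup\mathrm{gr}((h,j],\,q).$$
Since $M^*\cap(i,h]=\mathrm{gr}((i,h],r_i)$, Lemma 2.2 gives $\|q-r_h\|\le\|g_i-r_i\|\le k$. Hence $\|q-g_h\|\le2k$. By Lemma 3.6, we can turn $N_{h,j}$ into $\mathrm{gr}((h,j],q)$ with work $\tilde O(j-i)$ and depth $\tilde O(1+k)$.

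The intervals of one level are treated in parallel, and there are $O(\log m)$ levels. ∎

## 4. A randomized algorithm for denser graphs.

The bound $\sqrt m$ is weak when $m$ is much larger than $\nu$. In that case we run the wide steps on a small sample of the edges, to produce a good starting point for Lemma 3.7.

**4.1. The Sample-Suitor algorithm.** The input is an edge set $F\subseteq E$, capacities $c$, and a positive integer $K=O(m)$ such that every $c$-matching in $F$ has at most $K$ edges. We discard edges that have an endpoint of capacity zero, and then discard isolated vertices. Thus $c\ge1$, and at most $2m$ vertices remain. We number the remaining edges $1,\dots,s$.

Put
$$R=\lceil K^{1/4}\rceil,\qquad L=\lceil\log_2m\rceil+1.$$
Each edge independently draws a *delay* $\kappa(e)\in\{1,\dots,L\}$, with $\Pr[\kappa(e)\le i]=2^{i-L}$ for $1\le i\le L$. This distribution satisfies
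$$\Pr[\kappa(e)=i]\le\Pr[\kappa(e)<i]+1/m\qquad\text{for all integers } i\ge0. \tag{4.1}$$
An edge enters the sample once it has been found live $\kappa(e)$ times.

**Algorithm 2.** Sample-Suitor. **Input:** $F$, $c$, and $K$ as above. **Output:** $\mathrm{gr}(F,c)$.

```
procedure Sample-Suitor(F, c, K)
    S = ∅; draw the delays; count(e) = 0 for all e ∈ F
    for j = 1 to R do
        compute (D_j, c_j, M_j) by Lemma 3.5 from S, c and k = K/R
        for all e ∈ F \ S that are live under (M_j, c_j) in parallel do
            count(e) = count(e) + 1
            if count(e) = κ(e) then add e to S
    choose J uniformly from {1, ..., R}
    return the result of Lemma 3.7 applied to F, c and N = M_J
```

The output is always correct, because $M_J$ is a $c$-matching. Only the cost is random.

**4.2. Analysis of work and depth.** Write $M^*=\mathrm{gr}(F,c)$, $r_t=\rho_t(M^*,c)$, and
$$\varepsilon_j=\max_{0\le t\le s}\|\rho_t(M_j,c_j)-r_t\|,\qquad \Gamma=2(L+1)K.$$
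Lemma 2.1 gives the following fact.

(∗) An edge that is in $S$ at the start of iteration $j$, and is live in that iteration, belongs to $M_j\cup D_j$.

We show in turn that the errors are small in total, that the sample is small, and that the live edges can be found cheaply.

**Lemma 4.1.** *For every choice of the delays, $\sum_{j=1}^R\varepsilon_j\le\Gamma$.*

*Proof.* Let $z_j$ count the edges of $M^*\setminus M_j$ that are live in iteration $j$. By (∗), each of them lies in $D_j$ or outside the current sample. An edge is live outside the sample in at most $L$ iterations, and $|M^*|\le K$. So $\sum_jz_j\le LK+\sum_j|D_j|$. By Lemma 2.2,
$$\sum_j\varepsilon_j\le 2LK+\sum_j\big(\|c-c_j\|+2|D_j|\big)\le2LK+2K. \qquad∎$$

**Lemma 4.2.** *The final sample has expected size $O(KR\log m)$.*

*Proof.* A *history* is a sequence $H=(M_j,c_j)_{j=1}^R$ in which $c_j\le c$, $\|c-c_j\|\le K$, and $M_j\subseteq F$ is a $c_j$-matching. Every run produces a history. The set $\mathcal H$ of all histories does not depend on the delays. There are at most $(m+1)^K$ choices for each $M_j$ and at most $(2m+1)^K$ for each $c_j$. Hence
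$$|\mathcal H|\le(2m+1)^{2KR}.$$

For a fixed $H$, let $\ell_H(e)$ be the number of indices $j$ for which $e$ is live under $(M_j,c_j)$. Define
$$X_H=|\{e:\kappa(e)<\ell_H(e)\}|,\qquad Y_H=|\{e:\kappa(e)=\ell_H(e)\}|.$$
By independence and (4.1),
$$\mathbb E\big[(3/2)^{Y_H}2^{-X_H}\big]=\prod_e\Big(1+\tfrac12\Pr[\kappa(e)=\ell_H(e)]-\tfrac12\Pr[\kappa(e)<\ell_H(e)]\Big)\le\Big(1+\frac1{2m}\Big)^m<2 .$$

Let $X$ and $Y$ be the values for the history that actually occurs. Bounding its term by the sum over all histories gives $\mathbb E[(3/2)^Y2^{-X}]\le2|\mathcal H|$. By Jensen's inequality,
$$\mathbb E[Y]\ln(3/2)\le\mathbb E[X]\ln2+\ln(2|\mathcal H|).$$

The final sample has exactly $X+Y$ edges. An edge counted by $X$ is live in some iteration after it has entered the sample. By (∗), it lies in some $M_j\cup D_j$, so $X\le2KR$. The bound follows. ∎

Testing every edge in every iteration would take $\Theta(sR)$ work. The next lemma avoids this, and it is where we use that the graph is simple.

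**Lemma 4.3.** *The live edges outside $S$ can be listed in all $R$ iterations with total work $\tilde O(s+K^2)$ and depth $\tilde O(1)$ per iteration.*

*Proof.* Let $\theta_j(x)$ be the least $t\ge 0$ with $\rho_t(M_j,c_j)(x)=0$, or $\infty$ if there is none. In iteration $j$, an endpoint $x$ blocks $e$ exactly when $\theta_j(x)<e$. Since $c\ge1$, a vertex with finite $\theta_j(x)$ meets $M_j$ or has $c_j(x)<c(x)$. There are at most $3K$ such vertices, and their values are computed with $\tilde O(K)$ work.

*The procedure.* Each edge outside $S$ is *watched* by one endpoint, initially chosen arbitrarily. Each vertex keeps the edges it watches in an ordered set. In iteration $j$, every vertex $x$ whose set is nonempty examines its watched edges $e\le\theta_j(x)$. If the other endpoint blocks $e$, the edge is *transferred* to that endpoint. Otherwise $e$ is reported as live. An edge that is not examined is blocked by its watcher, so the report is complete.

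A vertex with a nonempty set and $\theta_j(x)=\infty$ examines at least one edge. So an iteration costs $\tilde O(K)$ plus $\tilde O(1)$ for each examined edge. An edge is reported at most $L$ times before it enters $S$. It remains to count the transfers.

*Contested vertices.* Fix $h\ge1$. Call $x$ *contested at time* $t\in\{1,\dots,s\}$ if $\theta_j(x)<t$ for at least $h$ values of $j$, and $\theta_j(x)\ge t$ for at least $h$ values of $j$. We need three facts.

1. The times at which $x$ is contested form an interval $I_x$. Indeed, the first count is nondecreasing in $t$ and the second is nonincreasing.
2. At most $\Gamma/h$ vertices are contested at any time $t$. For such a vertex, $\rho_{t-1}(M_j,c_j)(x)$ is zero in at least $h$ iterations and positive in at least $h$ others. It therefore differs from $r_{t-1}(x)$ in at least $h$ iterations. Sum over $x$ and apply Lemma 4.1.
3. At most $2\Gamma$ intervals $I_x$ are nonempty. If $I_x\neq\emptyset$, then $\rho_s(M_j,c_j)(x)=0$ for some $j$. At most $2K\le\Gamma$ vertices have $r_s(x)=0$. Each other such vertex contributes at least one to $\sum_j\|\rho_s(M_j,c_j)-r_s\|\le\Gamma$.

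If two intervals intersect, one of them contains the left endpoint of the other. By facts 2 and 3, at most $2\Gamma^2/h$ pairs of intervals intersect.

*Counting transfers.* Suppose that $e=xy$ is transferred at least $2h$ times. The transfers alternate in direction. So each endpoint gives up $e$ in at least $h$ iterations, in which it does not block $e$, and receives $e$ in at least $h$ iterations, in which it does. Hence $e\in I_x\cap I_y$.

Since the graph is simple, at most $2\Gamma^2/h$ edges are transferred at least $2h$ times. The total number of transfers is therefore at most
$$s+2\sum_{h=1}^R\frac{2\Gamma^2}{h}=s+\tilde O(K^2). \qquad∎$$

Together, these lemmas bound the cost of Algorithm 2.

**Theorem 4.4.** *If every $c$-matching in $F$ has at most $K$ edges, then Algorithm 2 computes $\mathrm{gr}(F,c)$ with expected work $\tilde O(|F|+K^2)$ and expected depth $\tilde O(K^{3/4})$.*

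*Proof.* The sample only grows. By Lemmas 3.5 and 4.2, each of the $R$ early-stopped runs has expected work $\tilde O(KR)$ and expected depth
$$\tilde O\Big(1+\frac{KR}{K/R}\Big)=\tilde O(R^2).$$
With Lemma 4.3, the loop has expected work $\tilde O(|F|+K^2+KR^2)$ and expected depth $\tilde O(R^3)$.

For all $t$ we have
$$\|\rho_t(M_J,c)-r_t\|\le\varepsilon_J+\|c-c_J\|\le\varepsilon_J+K/R,$$
and $\mathbb E[\varepsilon_J]\le\Gamma/R$ by Lemma 4.1. So the repair has work $\tilde O(|F|+1)$ and expected depth $\tilde O(K/R)$. Substitute $R=\lceil K^{1/4}\rceil$. ∎

**4.3. Reducing the work.** To control the term $K^2$, we cut the edge order into windows, in each of which Greedy selects about $K$ edges. We find the windows with the following estimate.

**Lemma 4.5.** *With work $\tilde O(|F|+1)$ and depth $\tilde O(1)$, we can deterministically compute a number $\Phi(F,c)$ such that every $c$-matching in $F$ has at most $5\Phi$ edges and $|\mathrm{gr}(F,c)|\ge\Phi/3$.*

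*Proof.* Discard the edges that have an endpoint of capacity zero, and give each remaining edge the value $2^{-L}$. The *load* of a vertex is the sum of the values of its edges. Call $x$ *heavy* if its load exceeds $c(x)/2$. For $L$ rounds, double the value of every edge that has no heavy endpoint. Let $\Phi$ be the final sum of the values.

No value exceeds $1$. No load exceeds its capacity, since the initial loads are at most $1/2$, and a load grows only while its vertex is not heavy. At the end, every edge has value $1$ or a heavy endpoint. At most $\Phi$ edges have value $1$, and the capacities of the heavy vertices sum to at most $4\Phi$. This gives the first bound.

Every edge either belongs to $M=\mathrm{gr}(F,c)$ or has an endpoint saturated by $M$. The saturated vertices have total capacity at most $2|M|$. Hence $\Phi\le3|M|$. ∎

**Theorem 4.6.** *For a simple graph and any integer $1\le K\le m$, the Greedy $b$-Matching can be computed, always correctly, with expected work $\tilde O(m+\nu K+K^2)$ and expected depth $\tilde O(\nu/K^{1/4}+K^{3/4})$.*

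*Proof.* Suppose that Greedy has been carried out on a prefix of the order, leaving residual capacities $c$. Let $\phi(t)$ be the estimate of Lemma 4.5 for the next $t$ edges, with $\phi(0)=0$.

Evaluate $\phi$ at $t=1,2,4,\dots$, capping the last value at the number of remaining edges, until $\phi(t)\ge K$. If this never happens, all remaining edges form the last window. Otherwise, bisect between the last failing length (zero if there is none) and the first successful one, to find $t$ with
$$\phi(t-1)<K\le\phi(t).$$
This search does not require $\phi$ to be monotone. The next $t$ edges form the window. Every tested length is at most twice the window's length, so the search has work near-linear in that length and depth $\tilde O(1)$.

Every $c$-matching in the window has at most $5K+1\le6K$ edges. Apply Theorem 4.4 with the bound $6K$, update the capacities, and continue.

Greedy selects at least $K/3$ edges in every window except possibly the last. So there are at most $3\nu/K+1$ windows. They partition $E$ and do not depend on the random choices. Summing the bounds of Theorem 4.4 completes the proof. ∎

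We now choose $K$ so that the work is near-linear.

**Theorem 4.7.** *For every simple graph with nonnegative weights and arbitrary capacities, a randomized algorithm always returns the Greedy $b$-Matching, and hence a half-approximation. Its expected work is $\tilde O(m)$, and its expected depth is*
$$\tilde O\Big(\min\big\{m^{1/2},\ \nu^{3/4}+\nu^{5/4}m^{-1/4}\big\}\Big).$$
*In particular, the expected depth is $\tilde O(\nu^{5/6})$, where $\nu\le B/2$.*

*Proof.* Compute $\Phi=\Phi(E,b)$, which lies between $\nu/5$ and $3\nu$. Let
$$K=\big\lceil\min\{\Phi,\ m/\Phi\}\big\rceil=\Theta(\min\{\nu,\ m/\nu\}).$$
Then $\nu K+K^2=O(m)$. Theorem 4.6 gives expected work $\tilde O(m)$ and expected depth $\tilde O(\nu^{3/4}+\nu^{5/4}m^{-1/4})$. Using $\Phi$ in place of $\nu$, compare this bound with that of Theorem 3.4, and run the better algorithm.

If $m\le\nu^{5/3}$, then $m^{1/2}\le\nu^{5/6}$. Otherwise $\nu^{5/4}m^{-1/4}\le\nu^{5/6}$. The approximation ratio is that of Greedy [20]. ∎

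## 5. Conclusions.

We have shown that the matching computed by $b$-Suitor can be found with near-linear work and with depth polynomially smaller than its size, with no assumption on the weights. For bounded capacities, the expected depth is $\tilde O(\sqrt n)$ when $m=O(n)$, is $\tilde O(n^{3/4})$ when $m=\Theta(n^2)$, and is $\tilde O(n^{5/6})$ at every density.

The improvement concerns worst-case parallel complexity. The approximation ratio remains one half, and we have not implemented the algorithms. When $m$ is close to $n^2$ and the capacities are so large that $\nu\ge n^{6/5}$, our depth bound is sublinear in $\nu$ but not in $n$. We leave open whether depth $\tilde O(\sqrt\nu)$ is possible with near-linear work, and whether Theorem 4.7 can be made deterministic.

## References

[1] D. Anderson and G. E. Blelloch, *Deterministic and low-span work-efficient parallel batch-dynamic trees*, in Proceedings of SPAA, 2024.

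[2] S. Assadi, *A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weight) matching*, in Proceedings of SOSA, 2024.

[3] S. Bakhshan, D. Grosu, H. Reinstädtler, and C. Schulz, *A parallel greedy algorithm for maximal $b$-matching in hypergraphs*, arXiv:2611.15615, 2026.

[4] G. E. Blelloch, J. T. Fineman, and J. Shun, *Greedy sequential maximal independent set and matching are parallel on average*, in Proceedings of SPAA, 2012.

[5] Y. Blum, A. E. Roth, and U. G. Rothblum, *Vacancy chains and equilibration in senior-level labor markets*, J. Econom. Theory, 76 (1997), pp. 362–411.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[7] R. Cole, *Parallel merge sort*, SIAM J. Comput., 17 (1988), pp. 770–785.

[8] S. A. Cook, Y. Filmus, and D. T. M. Lê, *The complexity of the comparator circuit value problem*, ACM Trans. Comput. Theory, 6 (2014); arXiv:1208.2721.

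[9] R. Duan and S. Pettie, *Linear-time approximation for maximum weight matching*, J. ACM, 61 (2014), article 1.

[10] T. Feder, N. Megiddo, and S. A. Plotkin, *A sublinear parallel algorithm for stable matching*, Theoret. Comput. Sci., 233 (2000), pp. 297–308.

[11] M. Fischer, *Improved deterministic distributed matching via rounding*, in Proceedings of DISC, 2017; arXiv:1703.00900.

[12] M. Fischer and A. Noever, *Tight analysis of parallel randomized greedy MIS*, in Proceedings of SODA, 2018.

[13] M. Ghaffari, C. Grunau, and S. Mitrović, *Massively parallel algorithms for $b$-matching*, in Proceedings of SPAA, 2022; arXiv:2211.07796.

[14] K. N. Gowda, D. E. Hershkowitz, R. Z. Huang, and G. Kehne, *Improved parallel algorithms for EF1 allocations*, arXiv:2605.16791, 2026.

[15] D. Huang and S. Pettie, *Approximate generalized matching: $f$-matchings and $f$-edge covers*, Algorithmica, 84 (2022); arXiv:1706.05761.

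[16] A. Khan, A. Pothen, M. M. A. Patwary, N. R. Satish, N. Sundaram, F. Manne, M. Halappanavar, and P. Dubey, *Efficient approximation algorithms for weighted $b$-matching*, SIAM J. Sci. Comput., 38 (2016), pp. S593–S619.

[17] F. Manne and M. Halappanavar, *New effective multithreaded matching algorithms*, in Proceedings of IPDPS, 2014, pp. 519–528.

[18] F. Manne, M. Naim, H. Lerring, and M. Halappanavar, *On stable marriages and greedy matchings*, in Proceedings of the SIAM Workshop on Combinatorial Scientific Computing, 2016.

[19] E. W. Mayr and A. Subramanian, *The complexity of circuit value and network stability*, J. Comput. System Sci., 44 (1992), pp. 302–323.

[20] J. Mestre, *Greedy in approximation algorithms*, in Proceedings of ESA, 2006, pp. 528–539.

[21] M. W. Moskewicz, C. F. Madigan, Y. Zhao, L. Zhang, and S. Malik, *Chaff: Engineering an efficient SAT solver*, in Proceedings of DAC, 2001.

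[22] R. Preis, *Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs*, in Proceedings of STACS, 1999, pp. 259–269.
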